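\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, a4wide, enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Sup}{Sup}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Lagrange duality without convexity in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine all solid ordering cones for which Lagrange duality with linear operators as dual variables has no gap on any compact vector or set-valued problem, with no convexity and no constraint qualification. In a separable space these are the cones whose dual base has a weak$^*$ dense proper face. They include the solid positive cones of all infinite dimensional Banach lattices, and a normal cone in a reflexive space qualifies precisely if it has no bounded base. With vectors as dual variables no cone qualifies. For objectives in a nonatomic $L^\infty$ we show that stability is equivalent to calmness. For finitely many Lipschitz objectives we compute the largest possible duality gap, which is a packing distance of the decision space.
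\end{abstract}

\section{Introduction}

Lagrange duality for vector and set-valued problems has been developed with two kinds of dual variables. Positive linear operators from the constraint space to the objective space are used by Corley \cite{Cor}, Luc \cite{Luc}, Dinh and Long \cite{DL} and many others, and operators also underlie the conjugate duality of Tanino \cite{Tan}. Linear functionals on the constraint space, called vectors in this context, are used by L\"ohne \cite{Loe}; see also Hamel and L\"ohne \cite{HL}. Hern\'andez, L\"ohne, Rodr\'iguez-Mar\'in and Tammer \cite{HLRT} compared the two in the framework of infimal sets. They showed that the operator dual lies between the vector dual and the primal problem, and that all three values agree for convex problems satisfying Slater's condition. For such problems nothing is gained by operators. We ask what is gained in general.

The multiplier rules with linear operators that we know assume some form of convexity, such as convexity of the closed extended image (Schrage \cite{Sch}; see also Zeng \cite{Zen}), and are proved by separation. For nonconvex problems linearity of the multiplier is usually given up. Huang and Yang \cite{HY1,HY2} use augmented and nonlinear Lagrangians, and Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} use closed convex processes. A sign that linear operators can do more is due to Dunbar, Sinha and Schaefer \cite{DSS}, who found that matrix multipliers can improve on the convex hull relaxation of a multiobjective integer program.

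In the scalar case the equation
\[
\inf_{g(x)\le 0} f(x)=\sup_{\lambda\ge 0}\ \inf_x\ \bigl(f(x)+\lambda g(x)\bigr)
\]
fails already on a decision space with two points. A multiplier large enough to punish the infeasible point also rewards the strictly feasible one. In the vector case the multiplier of a single constraint is an element of the ordering cone. It can be large for some weightings of the objectives and negligible for those which are needed to evaluate the feasible points. Whether this can always be arranged is a property of the cone alone.

Call a solid ordering cone $C\subseteq Y$ \emph{exact} if the operator dual has no gap for any compact problem. Our main results are as follows.
\begin{itemize}
\item Every cone without an order bounded base is exact (Theorem \ref{th_nobase}). Hence, for compact problems, both convexity and Slater's condition can be removed from the operator duality theorem \cite[Theorem 4.3]{HLRT} when $Y$ is an infinite dimensional space $C(\Omega)$ or $L^\infty(\mu)$.
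\item We characterize the exact cones in arbitrary linear topological spaces (Theorem \ref{th_main}). If $Y$ is separable, the condition is that the base of the dual cone has a weak$^*$ dense proper face. If it fails, there is a gap for a finite problem with one constraint. For equality constraints the corresponding condition is $\dim Y=\infty$ (Theorem \ref{th_eq}).
\item A Banach space has an exact cone with a bounded base if and only if it is not reflexive (Theorem \ref{th_refl}).
\item For separable problems with objectives in a nonatomic $L^\infty(\mu)$, dual solutions exist if and only if the problem is calm (Theorem \ref{th_stab}).
\item For $q$ Lipschitz objectives and $m$ constraints we find the exact worst-case gap (Theorem \ref{th_gap}). On an $n$-dimensional cube it is of order $(q-m+1)^{-1/n}$ for $q\ge m$, whereas the worst-case gap of the vector dual does not decrease with $q$.
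\end{itemize}
As in \cite{HLRT}, optimality refers to weak minimality, and strong duality means equality of the optimal values.

Section 2 fixes the setting and describes the optimal values by real functions. Section 3 contains the classification of exact cones. Stability is treated in Section 4, and the case of finitely many objectives in Section 5.

\section{Preliminaries}

\subsection{Infimal sets and the base of the dual cone}

Let $Y$ be a real linear topological space. By an \emph{ordering cone} we mean a closed convex pointed cone $C\subseteq Y$ with $\emptyset\ne\Int C\ne Y$. We write $y\le y'$ for $y'-y\in C$, fix $c\in\Int C$, and set
\[
\sigma(y):=\inf\{t\in\R \mid y\le tc\},\qquad
K:=\{k\in Y^*\mid k\ge 0 \text{ on } C,\ k(c)=1\}.
\]
We use the standard properties of this scalarization, see \cite{GW} and \cite[Section 2.3]{GRTZ}. The function $\sigma$ is finite, continuous, sublinear and monotone, $\sigma(y+tc)=\sigma(y)+t$, and $\sigma(y)<0$ if and only if $y\in-\Int C$. The elements of $K$, which we call \emph{weights}, are the linear minorants of $\sigma$. Thus $K$ is convex and weak$^*$ compact, and
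\[
\sigma(y)=\max_{k\in K}k(y).
\]
As $C$ is closed and pointed, $K$ separates the points of $Y$.

A weight $k$ is \emph{uniformly positive} if there is $\delta>0$ with $k(v)\ge\delta\sigma(v)$ for all $v\in C$. This means that $\{v\in C\mid k(v)=1\}$ is an order bounded base of $C$. If such a weight exists, $C$ is called \emph{well-based}. For a normal cone in a normed space, $\sigma$ and the norm are equivalent on $C$, so this is the usual property of having a bounded base.

A \emph{face} of $K$ is a nonempty convex set $H\subseteq K$ such that $h,h'\in K$, $0<\lambda<1$ and $\lambda h+(1-\lambda)h'\in H$ imply $h,h'\in H$. It is \emph{proper} if $H\ne K$. Faces need not be closed.

\begin{lemma}\label{lem_small}
Let $k_1,\dots,k_n\in K$. Assume that $C$ is not well-based, or that $k_1,\dots,k_n$ lie in a common proper face. Then for all $t,\eps>0$ there is $v\in C$ with $\sigma(v)=t$ and $k_i(v)<\eps$ for all $i$.
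\end{lemma}
\begin{proof}
Let $k$ be the mean of the $k_i$, and suppose $k\ge\delta\sigma$ on $C$ with $0<\delta<1$. Then $C$ is well-based. Moreover, for every $h\in K$ the functional $h'=(k-\delta h)/(1-\delta)$ is a weight and $k=\delta h+(1-\delta)h'$, so the only face containing $k$ is $K$. This contradicts the assumption. Hence $k$ is not uniformly positive, and there is $v\in C$ with $\sigma(v)=t$ and $k(v)<\eps/n$.
\end{proof}

Infimal sets go back to Nieuwenhuis \cite{Nie}. We use the following equivalent description, cf.\ \cite[Proposition 2.1]{HLRT}. For $B\subseteq Y$, the set $\Inf B$ is $\{+\infty\}$ if $B=\emptyset$, it is $\{-\infty\}$ if $B+\Int C=Y$, and otherwise it is the boundary of $B+\Int C$. Further, $\Sup B:=-\Inf(-B)$. An element $-\infty$ is disregarded when a supremal set is formed.

\subsection{Lagrange duality}

Let $X$ be a set, $U$ a separated locally convex space and $D\subseteq U$ a closed convex cone, possibly with empty interior. Put $D^+:=\{u^*\in U^*\mid u^*\ge0\text{ on }D\}$. Given $F:X\rightrightarrows Y$ and $G:X\rightrightarrows U$, the primal problem is
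\begin{equation}\label{P}\tag{P}
\bar p:=\Inf\bigcup_{x\in S}F(x),\qquad S:=\{x\in X\mid G(x)\cap -D\neq\emptyset\}.
\end{equation}
Single-valued data are denoted by $f$ and $g$. Let $\LL_+$ be the set of continuous linear operators $T:U\to Y$ with $T(D)\subseteq C$, and let $\LL_c:=\{u^*(\cdot)\,c\mid u^*\in D^+\}$. The dual objective and the two dual values are
\[
\Phi(T):=\Inf\bigcup_{x\in X}\bigl(F(x)+T(G(x))\bigr),\qquad
\tilde d:=\Sup\bigcup_{T\in\LL_+}\Phi(T),\qquad
\bar d:=\Sup\bigcup_{T\in\LL_c}\Phi(T).
\]
Here $\tilde d$ belongs to the operator dual and $\bar d$ to the vector dual \cite[Section 4]{HLRT}. By \emph{strong duality} we always mean $\tilde d=\bar p$.

All these objects depend only on the \emph{image}
\[
A:=\bigcup_{x\in X}F(x)\times G(x)\subseteq Y\times U,
\]
which we assume to be nonempty. Every nonempty subset of $Y\times U$ is the image of a single-valued problem, so examples will be given by their images. For $z\in Y$ let
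\[
p(z):=\inf_{(y,u)\in A,\ u\in-D}\sigma(y-z),\qquad
\psi_T(z):=\inf_{(y,u)\in A}\sigma(y+Tu-z),
\]
and put $d:=\sup_{T\in\LL_+}\psi_T$ and $d_c:=\sup_{T\in\LL_c}\psi_T$. Each of these functions satisfies
\begin{equation}\label{eq_lip}
\psi(z)\le\psi(z')+\sigma(z'-z)\qquad(z,z'\in Y).
\end{equation}
A function with this property is identically $+\infty$, identically $-\infty$, or finite and continuous with $\psi(z+tc)=\psi(z)-t$. Accordingly, let $[\psi]$ be $\{+\infty\}$, $\{-\infty\}$, or the zero set of $\psi$. The set $[\psi]$ determines $\psi$, because a finite value $\psi(z)$ is the unique $t$ with $z+tc\in[\psi]$.

\begin{lemma}\label{lem_scal}
We have $\bar p=[p]$, $\Phi(T)=[\psi_T]$, $\tilde d=[d]$, $\bar d=[d_c]$ and $d_c\le d\le p$. In particular, strong duality holds if and only if $d\ge p$.
\end{lemma}
\begin{proof}
If $\psi$ is finite and satisfies \eqref{eq_lip}, then $\{\psi<0\}=[\psi]+\Int C$ and $\{\psi>0\}=[\psi]-\Int C$, and both sets have boundary $[\psi]$. Since $z\in B+\Int C$ is equivalent to $\inf_{y\in B}\sigma(y-z)<0$, the first two formulas follow. Next,
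\[
\bigcup_{T\in\LL_+}(\Phi(T)\cap Y)-\Int C=\bigcup_{T\in\LL_+}\{\psi_T>0\}=\{d>0\}.
\]
This gives $\tilde d=[d]$, and $\bar d=[d_c]$ follows in the same way. Finally, $Tu\le0$ for $u\in-D$ and $T\in\LL_+$, so $\psi_T\le p$.
\end{proof}

The classes of problems in Sections 3 and 5 are invariant under translations of $F$. To prove strong duality for such a class it is therefore enough to show that $d(0)\ge r$ for every real $r<p(0)$.

\section{Exact cones and strong duality without convexity}

Convexity will be replaced by compactness of the image. The first notion below is cone-compactness, cf.\ Luc \cite{Luc}.

\begin{definition}
Problem \eqref{P} is \emph{compact} if every cover of $A$ by open sets $O$ with $O+(C\times D)\subseteq O$ has a finite subcover. It is \emph{scalarly compact} if there is $M$ with $y\ge-Mc$ for all $(y,u)\in A$, and every cover of $A$ by sets of the forms
\[
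\{(y,u)\mid k(y)>s\},\qquad\{(y,u)\mid u^*(u)>s\}\qquad(k\in K,\ u^*\in D^+,\ s\in\R)
\]
has a finite subcover. The cone $C$ is \emph{exact} if strong duality holds for all compact problems, whatever $U$ and $D$ are.
\end{definition}

A compact problem is scalarly compact; the lower bound comes from the cover by the sets $(-nc+\Int C)\times U$. A problem with continuous $f$ and $g$ on a compact space $X$ is compact. For scalar compactness on such a space it suffices that $f$ is bounded below and all $k\circ f$ and $u^*\circ g$ are lower semicontinuous.

Let \eqref{P} be scalarly compact, $r<p(0)$ and $(y,u)\in A$. If $u\in-D$, then $k(y)>r$ for some $k\in K$. If $u\notin-D$, separation gives $u^*\in D^+$ with $u^*(u)>1$. Hence there are $k_1,\dots,k_n\in K$ and $u_1^*,\dots,u_m^*\in D^+$, where we may take $n,m\ge1$, such that every $(y,u)\in A$ satisfies
\begin{equation}\label{eq_cover}
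k_i(y)>r\ \text{ for some } i\qquad\text{or}\qquad u_j^*(u)>1\ \text{ for some } j.
\end{equation}
The covering property also shows that each $u^*\in D^+$ is bounded below on $A$. So there is $M>0$ with
\begin{equation}\label{eq_M}
y\ge-Mc,\qquad u_j^*(u)\ge-M\qquad\text{for all }(y,u)\in A\text{ and all }j.
\end{equation}
Our multipliers will have the form
\begin{equation}\label{eq_T}
Tu=\sum_{j=1}^m u_j^*(u)\,v_j .
\end{equation}
Such an operator belongs to $\LL_+$ if all $v_j$ belong to $C$.

\begin{theorem}[strong duality]\label{th_nobase}
If $C$ is not well-based, then $\tilde d=\bar p$ for every scalarly compact problem. In particular, $C$ is exact.
\end{theorem}
\begin{proof}
Let $r<p(0)$ and $\eps>0$, and take the data of \eqref{eq_cover} and \eqref{eq_M}. By Lemma \ref{lem_small} we can choose, successively for $j=1,\dots,m$, first $v_j\in C$ and then $h_j\in K$ with
\[
h_j(v_j)=\sigma(v_j)\ge r+M+M\sum_{l<j}\sigma(v_l),\qquad
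k(v_j)<\eps\ \text{ for } k\in\{k_1,\dots,k_n,h_1,\dots,h_{j-1}\}.
\]
Define $T$ by \eqref{eq_T} and let $(y,u)\in A$. If $k_i(y)>r$, then $k_i(y+Tu)\ge r-mM\eps$. If $u_j^*(u)>1$, then
\[
h_j(y+Tu)\ge-M+\sigma(v_j)-M\sum_{l<j}\sigma(v_l)-M\sum_{l>j}h_j(v_l)\ge r-mM\eps .
\]
Thus $\psi_T(0)\ge r-mM\eps$. As $m$ and $M$ do not depend on $\eps$, we get $d(0)\ge r$.
\end{proof}

\begin{example}
Suppose there are $v_n\in C$ with $\sigma(v_n)=1$ and $v_1+\dots+v_n\le c$ for all $n$. Then $k(v_n)\to0$ for every weight $k$, so $C$ is not well-based. Functions with disjoint supports provide such a sequence in $C(\Omega)$ for every infinite compact Hausdorff space $\Omega$. By Kakutani's representation theorem, Theorem \ref{th_nobase} thus covers every infinite dimensional Banach lattice whose positive cone has interior points, including $\ell^\infty$ and $L^\infty[0,1]$. Mutually orthogonal projections show that it also covers the bounded self-adjoint operators on an infinite dimensional Hilbert space.
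\end{example}

We now give the condition that is both necessary and sufficient.

\begin{theorem}[characterization of exact cones]\label{th_main}
Fix $U$ and a closed convex cone $D\subseteq U$ which is not a linear subspace. The following are equivalent.
\begin{enumerate}[(i)]
\item $C$ is exact.
\item Strong duality holds for all compact problems with constraint cone $D$.
\item Strong duality holds for all single-valued problems on a finite set $X$ with one real constraint $g(x)\le0$ and $\min_X g<0$.
\item For every finite set $E\subseteq Y$ and all $t,\eps>0$ there is $v\in C$ with
\[
\sigma(v)\ge t\qquad\text{and}\qquad\sigma(y-v)>\sigma(y)-\eps\quad\text{for all }y\in E.
\]
\item For every countable set $E\subseteq Y$ there is a proper face $H$ of $K$ with $\sup_{k\in H}k(y)=\sigma(y)$ for all $y\in E$.
\end{enumerate}
If $Y$ is separable, they are also equivalent to
\begin{enumerate}[(i)]\setcounter{enumi}{5}
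\item $K$ has a weak$^*$ dense proper face.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume throughout that $E\ne\emptyset$. Clearly (i) implies (ii).

(ii)$\Rightarrow$(iii). Choose $\bar u\in D\setminus(-D)$. Then $g(x)\le0$ is equivalent to $g(x)\bar u\in-D$. A multiplier $T$ for the latter constraint gives the same Lagrangian as the multiplier $T\bar u\in C$ for the former.

(iii)$\Rightarrow$(iv). The problem with image
\[
\{(y-\sigma(y)c,\,-1)\mid y\in E\}\ \cup\ \{(-(t+\eps)c,\,1)\}
\]
has $p(0)=0$. So there is a positive operator $Tu=uv$, $v\in C$, with $\psi_T(0)>-\eps$. Evaluating at the points of the image gives $\sigma(y-v)-\sigma(y)>-\eps$ for $y\in E$, and $\sigma(v)>t$.

(iv)$\Rightarrow$(i). Consider a compact problem with an arbitrary constraint cone $D$, and let $r<p(0)$. A point $(y,u)\in A$ with $u\in-D$ lies in $(a+\Int C)\times U$, where $a=y-\eta c$ and $\eta>0$ is so small that $\sigma(a)>r$. Every other point of $A$ satisfies $u^*(u)>1$ for some $u^*\in D^+$. By compactness there are a finite set $E_0\subseteq\{\sigma>r\}$ and $u_1^*,\dots,u_m^*\in D^+$ such that every $(y,u)\in A$ satisfies $y\in E_0+C$ or $u_j^*(u)>1$ for some $j$. Take $M$ as in \eqref{eq_M}.

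We construct $v_j\in C$ and finite sets $E_j\subseteq\{\sigma>r\}$ for $j=1,\dots,m$. Put $b_j:=Mc+M\sum_{l<j}v_l$. By (iv) there is $v_j\in C$ with
\[
\sigma(v_j)>r+\sigma(b_j)\qquad\text{and}\qquad\sigma(a-Mv_j)>r\quad\text{for all }a\in E_{j-1}.
\]
Let $E_j:=(E_{j-1}-Mv_j)\cup\{v_j-b_j\}$. By sublinearity, $\sigma>r$ on $E_j$. The last set $E_m$ consists of the points
\[
a-M\sum_{l=1}^m v_l\quad(a\in E_0)\qquad\text{and}\qquad-Mc+v_j-M\sum_{l\ne j}v_l\quad(j=1,\dots,m).
\]
Define $T$ by \eqref{eq_T} and let $(y,u)\in A$. If $y\in E_0+C$, then $y+Tu$ is greater than or equal to a point of the first kind. If $u_j^*(u)>1$, it is greater than or equal to the $j$th point of the second kind. Hence $\psi_T(0)\ge r$.

(iv)$\Rightarrow$(v). Let $(y_i)_{i\ge1}$ list every element of $E$ infinitely often. We choose $v_1,v_2,\ldots\in C$ with
\begin{equation}\label{eq_ind}
\sigma(v_N)\ge2^N,\qquad\sigma\Bigl(y_i-\sum_{n=i}^Nv_n\Bigr)>\sigma(y_i)-\frac1i\quad(1\le i\le N).
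\end{equation}
To obtain $v_N$, apply (iv) to the points $y_i-\sum_{n=i}^{N-1}v_n$, $i\le N$, with $\eps$ so small that the strict inequalities persist. Let
\[
H:=\Bigl\{k\in K\ \Big|\ \sum_{n=1}^\infty k(v_n)<\infty\Bigr\}.
\]
For fixed $i$, the sets $\{k\in K\mid k(y_i)-\sum_{n=i}^Nk(v_n)\ge\sigma(y_i)-1/i\}$, $N\ge i$, are weak$^*$ compact, decreasing, and nonempty by \eqref{eq_ind}. A common point $k_i$ satisfies $k_i(y_i)\ge\sigma(y_i)-1/i$ and $\sum_{n\ge i}k_i(v_n)\le1/i$. So $k_i\in H$, and $\sup_{k\in H}k(y)=\sigma(y)$ on $E$.

The terms $k(v_n)$ are nonnegative and affine in $k$, so $H$ is a face. Choose $h_n\in K$ with $h_n(v_n)\ge2^n$. The weight $h=\sum_n2^{-n}h_n$ satisfies $h(v_n)\ge1$ for all $n$. Thus $h\notin H$, and $H$ is proper.

(v)$\Rightarrow$(iv). For $y\in E$ choose $k_y\in H$ with $k_y(y)>\sigma(y)-\eps/2$. Lemma \ref{lem_small} gives $v\in C$ with $\sigma(v)=t$ and $k_y(v)<\eps/2$ for all $y\in E$. Then $\sigma(y-v)\ge k_y(y-v)>\sigma(y)-\eps$.

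Finally, (vi) implies (v) in any space. If $Y$ is separable, apply (v) to a countable dense set. The support function of $H$ is sublinear and bounded above by $\sigma$, hence continuous, hence equal to $\sigma$. By separation the convex set $H$ is weak$^*$ dense in $K$.
\end{proof}

\begin{remark}
Three natural strengthenings of exactness fail for every ordering cone. Each of the following problems has $p(0)=0$ and satisfies Slater's condition.
\begin{enumerate}[(a)]
\item \emph{Operators cannot be replaced by vectors.} For $D=\R_+$ and $A=\{(0,-1),(-c,1)\}$ we have $d_c(0)=\sup_{\lambda\ge0}\min\{-\lambda,\lambda-1\}=-1/2$.
\item \emph{The rank in \eqref{eq_T} cannot be bounded.} Let $D=\R^m_+$, and let $A$ consist of $(0,(-1,\dots,-1))$ and all $(-c,u)$ with $\max_ju_j=\|u\|_\infty=1$. An operator $T$ of rank less than $m$ annihilates such a $u$, so $\psi_T(0)\le-1$.
\item \emph{Closed order bounded images are not enough.} Let $D=\R_+$, and let $A$ consist of $(-c,1)$ and all $(y-c,-1)$ with $y\in C$, $\sigma(y)=1$. Every multiplier has the form $Tu=u\lambda y$ with such a $y$ and $\lambda\ge0$. Hence $\psi_T(0)\le\min\{\lambda-1,(1-\lambda)^+-1\}\le-1/2$.
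\end{enumerate}
\end{remark}

\begin{remark}
If $Y$ is separable and $C$ is exact, a single sequence of multipliers is maximizing for all compact problems with one real inequality. Take $v_n$ and the dense face $H$ from the above proof, and put $T_nu=uv_n$. For $r<p(z)$, the image is covered by finitely many sets $\{k(y-z)>r\}$ with $k\in H$ and one set $\{u>\delta\}$ with $\delta>0$. Since $k(v_n)\to0$ for $k\in H$ and $\sigma(v_n)\to\infty$, the lower bounds \eqref{eq_M} give $\liminf_n\psi_{T_n}(z)\ge r$. Thus $\psi_{T_n}\to p$ pointwise. These multipliers carry no information about the problem, which supports the view of \cite{HLRT} that duality with vectors is the stronger statement.
\end{remark}

The constraint cones excluded in Theorem \ref{th_main} describe equality constraints. For them the shape of $C$ plays no role.

\begin{theorem}[equality constraints]\label{th_eq}
Let $D\ne U$ be a closed linear subspace. If $\dim Y=\infty$, strong duality holds for every scalarly compact problem. If $\dim Y<\infty$, it fails for some compact problem.
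\end{theorem}
\begin{proof}
Let $\dim Y=\infty$ and $r<p(0)$, and take the data of \eqref{eq_cover} and \eqref{eq_M}. Since $K$ separates points, its span is infinite dimensional. Choose $h_1,\dots,h_m\in K$ linearly independent modulo the span of $k_1,\dots,k_n$. Then there are $v_j\in Y$ with $k_i(v_j)=0$ and $h_l(v_j)=(M+|r|)\delta_{lj}$. The operator \eqref{eq_T} vanishes on $D$, because all $u_j^*$ do, so it belongs to $\LL_+$. For $(y,u)\in A$ we have $k_i(y+Tu)=k_i(y)$, and $h_j(y+Tu)\ge r$ whenever $u_j^*(u)>1$. Hence $\psi_T(0)\ge r$.

Let $\dim Y=q<\infty$. By Straszewicz's theorem $K$ is the closed convex hull of its exposed points, so some exposed points $k_1,\dots,k_q$ form a basis of $Y^*$. Let $y_i$ expose $k_i$. Then $\sigma$ is differentiable at $y_i$ with derivative $k_i$. Subtracting a multiple of $c$, we may assume $\sigma(y_i)=0$. Fix $\bar u\in U\setminus D$ and put
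\[
A:=\{(y_i-\sqrt{|s|}\,c,\ s\bar u)\mid i=1,\dots,q,\ |s|\le1\}.
\]
Then $p(0)=0$. If $d(0)=0$, there are $v_n\in Y$ with
\[
\sigma(y_i+sv_n)\ge\sqrt{|s|}-1/n\qquad\text{for all $i$ and }|s|\le1 .
\]
A cluster point $v$ of $(v_n)$ would satisfy $\sqrt s\le s\sigma(v)$ for $0<s\le1$, which is impossible. So $\|v_n\|\to\infty$. Let $w$ be a cluster point of $v_n/\|v_n\|$. Taking $s=t/\|v_n\|$, we obtain $\sigma(y_i+tw)\ge0=\sigma(y_i)$ for all $t\in\R$. Thus $k_i(w)=0$ for all $i$, which contradicts $\|w\|=1$.
\end{proof}

\begin{remark}
Take $X=U$, $D=\{0\}$ and $G(x)=\{x_0-x\}$. Then $\bar p=\Inf F(x_0)$, and $\tilde d$ is the biconjugate $F^{**}(x_0)$ of Tanino \cite{Tan}. So if $\dim Y=\infty$, the formula $F^{**}=\Inf F$ holds for every map with nonempty compact graph, convex or not.
\end{remark}

We next decide in which Banach spaces Theorem \ref{th_nobase} accounts for all normal exact cones. Other descriptions of reflexivity by bases of cones are given by Casini and Miglierina \cite{CM}. We use the theorem of Lindenstrauss and Troyanski \cite{Lin,Tro}: a weakly compact convex subset of a Banach space is the closed convex hull of its strongly exposed points. A point is strongly exposed if it is the norm limit of every maximizing sequence of some continuous linear functional.

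\begin{theorem}\label{th_refl}
A Banach space $Y$ has an exact ordering cone with a bounded base if and only if it is not reflexive. In particular, a normal ordering cone in a reflexive space is exact if and only if it has no bounded base.
\end{theorem}
\begin{proof}
Let $Y$ be reflexive and let $C$ have a bounded base. There are $k_0\in K$ and $\delta>0$ with $k_0(v)\ge3\delta\|v\|$ on $C$. As $K$ is weakly compact, some convex combination $\sum_{i=1}^n\lambda_ik_i$ of strongly exposed points of $K$ lies within distance $\delta$ of $k_0$. Let $y_i\in Y^{**}=Y$ strongly expose $k_i$. Choose $\eps>0$ such that, for each $i$, every $h\in K$ with $h(y_i)>\sigma(y_i)-\eps$ satisfies $\|h-k_i\|\le\delta$.

Suppose that $v\in C$ and $\sigma(y_i-v)>\sigma(y_i)-\eps$ for all $i$. Pick $h_i\in K$ with $h_i(y_i-v)>\sigma(y_i)-\eps$. Then $h_i(v)<\eps$ and $\|h_i-k_i\|\le\delta$. Therefore
\[
\eps>\sum_i\lambda_ih_i(v)\ge k_0(v)-2\delta\|v\|\ge\delta\|v\|.
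\]
So these $v$ form a bounded set, and condition (iv) of Theorem \ref{th_main} fails.

Now let $Y$ be nonreflexive and write $Y=\R\times Z$. By the Eberlein--\v Smulian theorem $Z$ has a separable closed nonreflexive subspace $Z_0$. Let $B_0$ be the unit ball of $Z_0^*$, which is weak$^*$ compact and metrizable. Take $\xi\in Z_0^{**}\setminus Z_0$ with $\|\xi\|=1$. By the Krein--\v Smulian theorem $\xi$ is not weak$^*$ continuous on $B_0$. Hence there is a bounded weak$^*$ null sequence $(a_n)$ in $Z_0^*$ with $\xi(a_n)=1$. Let $(b_n)$ be a sequence in $B_0$ which clusters weak$^*$ at every point of $B_0$, and put
\[
w_n:=b_n+(1-\xi(b_n))\,a_n,\qquad R:=\sup_n\|w_n\|<\infty .
\]
Then $\xi(w_n)=1$, and the set of weak$^*$ cluster points of $(w_n)$ is $B_0$. Thus $B_0\cup\{w_n\mid n\ge1\}$ is weak$^*$ compact. Every point of its weak$^*$ closed convex hull $Q_0$ is the barycenter of a probability measure on it. Such a point is a norm convergent convex combination $\lambda_0b+\sum_{n\ge1}\lambda_nw_n$ with $b\in B_0$. Consequently $\xi\le1$ on $Q_0$.

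Let $\pi:Z^*\to Z_0^*$ be the restriction map, and let $Q$ be the weak$^*$ closure of the convex set
\[
P:=\bigl\{w\in Z^*\ \big|\ \|w\|\le2R+1,\ \pi w\in\co\{w_n\mid n\ge1\}\bigr\}.
\]
We claim that $Q$ contains every $b\in Z^*$ with $\|b\|\le1$. Let $\hat w_n\in Z^*$ be norm preserving extensions of $w_n$. Along a suitable subnet we have $w_n\to\pi b$ and $\hat w_n\to\hat w$ weak$^*$, where $\|\hat w\|\le R$ and $\pi\hat w=\pi b$. The points $\hat w_n+b-\hat w$ belong to $P$ and converge to $b$, which proves the claim.

Since $\pi Q\subseteq Q_0$, the set $H:=\{w\in Q\mid\xi(\pi w)=1\}$ is a face of $Q$. It contains $P$ but not $0$, so it is weak$^*$ dense and proper. Define
\[
C:=\{(t,z)\mid t+w(z)\ge0\text{ for all }w\in Q\},\qquad c:=(1,0).
\]
As $Q$ is bounded, $c\in\Int C$. By the claim, $\|z\|\le t$ on $C$, so $C$ is an ordering cone with a bounded base. Its set of weights is $\{1\}\times Q$, which has the dense proper face $\{1\}\times H$. So condition (v) of Theorem \ref{th_main} holds and $C$ is exact.

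The last assertion follows from the first together with Theorem \ref{th_nobase}.
\end{proof}

\begin{remark}
For the cone $\{(t,z)\mid\|z\|\le t\}$ over a Banach space $Z$ we have $\sigma(t,z)=t+\|z\|$. After rescaling, condition (iv) asks that for every finite $E\subseteq Z$ and $\eps>0$ some unit vector $w$ satisfies $\|z-w\|>\|z\|+1-\eps$ on $E$. This is octahedrality of the norm. The step (iv)$\Rightarrow$(v) above is modelled on Godefroy's description of separable octahedral spaces through the bidual \cite{God}.
\end{remark}

\section{Stability, subgradients and calmness}

We turn to the existence of dual solutions. By \cite[Lemma 3.3]{HLRT}, a positive subgradient of the perturbation map at $(0,z)$ is a dual variable whose dual objective value contains $z$. We use this property as the definition for operators. In this section $U$ is a normed space.

\begin{definition}
Let $\bar p\subseteq Y$ and $z\in\bar p$. An operator $T\in\LL_+$ is a \emph{subgradient at $z$} if $z\in\Phi(T)$. Problem \eqref{P} is \emph{operator stable} if there is a subgradient at every $z\in\bar p$. It is \emph{calm at $z$} if there is $\rho\ge0$ with
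\begin{equation}\label{eq_calm}
\sigma(y-z)+\rho\,\dist(u,-D)\ge0\qquad\text{for all }(y,u)\in A .
\end{equation}
\end{definition}

By Lemma \ref{lem_scal}, $T$ is a subgradient at $z$ if and only if $\psi_T(z)\ge0$. Condition \eqref{eq_calm} is the global form of the classical criterion for exact penalization, see Clarke \cite{Cla} and Burke \cite{Bur}. In $L^\infty$ the nonlinear penalty term can be reproduced by a linear operator, and no compactness is needed.

\begin{theorem}\label{th_stab}
Let $Y=L^\infty(\mu)$ with its natural order and $c=1$, where $\mu\ne0$ is $\sigma$-finite and nonatomic. Let $A$ be separable. For every nonempty separable set $Z\subseteq Y$ there is $T_0\in\LL_+$ such that
\begin{equation}\label{eq_pen}
\sigma(y+\rho T_0u-z)=\sigma(y-z)+\rho\,\dist(u,-D)\qquad\text{for all }(y,u)\in A,\ z\in Z,\ \rho\ge0 .
\end{equation}
If $\bar p\subseteq Y$, there is a subgradient at $z\in\bar p$ if and only if \eqref{P} is calm at $z$.
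\end{theorem}
\begin{proof}
Here $\sigma$ is the essential supremum. Let $(y_n,u_n,z_n)$ be a sequence in $A\times Z$ which clusters at every point of $A\times Z$. The sets
\[
\Omega_n:=\{\omega\mid(y_n-z_n)(\omega)>\sigma(y_n-z_n)-1/n\}
\]
have positive measure. As $\mu$ is nonatomic, there are $B_n'\subseteq\Omega_n$ with $0<\mu(B'_{n+1})\le\mu(B_n')/3<\infty$. The sets $B_n:=B_n'\setminus\bigcup_{l>n}B_l'$ are pairwise disjoint, and $\mu(B_n)\ge\mu(B_n')/2>0$.

The function $\dist(\cdot,-D)$ is sublinear. By the Hahn--Banach theorem it has a linear minorant $u_n^*$ which agrees with it at $u_n$. Then $u_n^*\in D^+$ and $\|u_n^*\|\le1$. Hence
\[
T_0u:=\sum_{n=1}^\infty u_n^*(u)\,\mathbf 1_{B_n}\qquad\text{(pointwise sum)}
\]
defines an element of $\LL_+$ with $\sigma(T_0u)\le\dist(u,-D)$. This gives ``$\le$'' in \eqref{eq_pen}. Looking at the set $B_n$, we find
\[
\sigma(y_n+\rho T_0u_n-z_n)\ge\sigma(y_n-z_n)-1/n+\rho\,\dist(u_n,-D).
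\]
Passing to a subsequence which converges to $(y,u,z)$ gives ``$\ge$''.

If \eqref{eq_calm} holds, take $Z=\{z\}$. Then $\rho T_0$ is a subgradient at $z$. Conversely, let $T$ be a subgradient at $z$. For $u\in U$ and $u'\in D$ we have $\sigma(Tu)\le\sigma(T(u+u'))\le\|T\|\,\|u+u'\|$. Thus
\[
0\le\sigma(y+Tu-z)\le\sigma(y-z)+\|T\|\dist(u,-D)\qquad\text{for all }(y,u)\in A. \qedhere
\]
\end{proof}

\begin{corollary}
Let $Y$ be as in Theorem \ref{th_stab} and let $X$ be a separable metric space. Let $f$ be Lipschitz, $g$ continuous, $\bar p\subseteq Y$, and $\dist(x,S)\le\kappa\,\dist(g(x),-D)$ for some $\kappa\ge0$ and all $x\in X$. Then \eqref{P} is operator stable. Moreover, a single operator is a subgradient at all weakly minimal points of $f(S)$.
\end{corollary}
\begin{proof}
Let $L$ be a Lipschitz constant of $f$. For $z\in\bar p$ the function $\sigma(f(\cdot)-z)$ is $L$-Lipschitz and nonnegative on $S$. So \eqref{eq_calm} holds with $\rho=L\kappa$. The weakly minimal points of $f(S)$ form the set $f(S)\cap\bar p$, and \eqref{eq_pen} can be applied with $Z=f(S)$.
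\end{proof}

\begin{remark}
Exactness of the cone alone does not give this conclusion. Suppose $\sigma$ is G\^ateaux differentiable at some $y_0$, where we may assume $\sigma(y_0)=0$. Such a point exists in every separable Banach space by Mazur's theorem, and in $L^\infty(\mu)$ if $\mu$ has an atom. The problem with $X=[-1,1]$, $f(x)=y_0-x^+c$ and the constraint $x\le0$ is calm at $0\in\bar p$. A subgradient $Tu=uv$ would satisfy $\sigma(y_0+xv)\ge x^+$ for $|x|\le1$, which contradicts differentiability. In particular, nonatomicity is necessary in Theorem \ref{th_stab}.
\end{remark}

\section{The duality gap for finitely many objectives}

By Theorem \ref{th_refl} no cone in a finite dimensional space is exact. We show how exactness is approached as the number of objectives grows. Let $Y=\R^q$, $C=\R^q_+$, $c=(1,\dots,1)$, $U=\R^m$ and $D=\R^m_+$, where $q,m\ge1$. Then $\sigma(y)=\max_iy_i$, and $\LL_+$ consists of the nonnegative $q\times m$ matrices.

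Let $(X,\varrho)$ be a nonempty compact metric space without isolated points. Its packing distances are
\[
s_N(X):=\max_{x_1,\dots,x_N\in X}\ \min_{i\ne j}\varrho(x_i,x_j)\qquad(N\ge2).
\]
They are positive and tend to zero, and $s_2(X)=\diam X$. Let $\mathcal P$ be the class of single-valued problems on $X$ with $S\neq\emptyset$, continuous $g$, and $1$-Lipschitz objectives $f_1,\dots,f_q$. We measure the gaps of the operator dual and the vector dual by
\[
\gamma:=\sup_{z\in Y}\bigl(p(z)-d(z)\bigr),\qquad\gamma_c:=\sup_{z\in Y}\bigl(p(z)-d_c(z)\bigr).
\]
By \eqref{eq_lip} and Lemma \ref{lem_scal}, these are the Hausdorff distances of $\bar p$ from $\tilde d$ and from $\bar d$ in the maximum norm.

\begin{theorem}[worst-case gap]\label{th_gap}
With $N:=\max\{q-m,0\}$ we have
\[
\sup_{\mathcal P}\gamma=s_{N+2}(X),\qquad\sup_{\mathcal P}\gamma_c=\diam X .
\]
\end{theorem}
\begin{proof}
Put $s:=s_{N+2}(X)$, and let $e_1,\dots,e_q$ be the unit vectors of $\R^q$.

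\emph{Upper bound.} After a translation of $f$ it suffices to show $d(0)\ge r$ for every $r<p(0)-s$. If $\sigma\circ f\ge r$ on $X$, take $T=0$. Otherwise choose $x_0$ with $\sigma(f(x_0))<r$. The function $\sigma\circ f$ is $1$-Lipschitz and at least $p(0)$ on $S$, so $\varrho(x_0,x)>s$ for all $x\in S$. By the definition of $s$, a subset of $S$ with mutual distances greater than $s$ therefore has at most $N$ elements. Take a maximal such subset. It is nonempty, so $N=q-m\ge1$, and every point of $S$ lies within distance $s$ of it.

For each point of this subset select an objective whose value there is at least $p(0)$. This gives a set $I$ of at most $q-m$ indices with
\[
\max_{i\in I}f_i(x)\ge p(0)-s>r\qquad\text{for all }x\in S .
\]
The compact set $X':=\{x\mid\max_{i\in I}f_i(x)\le r\}$ does not meet $S$. So there is $\delta>0$ with $\max_jg_j\ge\delta$ on $X'$. Choose distinct indices $i_1,\dots,i_m\notin I$ and put $Tu:=t\sum_ju_je_{i_j}$ with $t>0$. Outside $X'$, a component of $f+Tg$ with index in $I$ exceeds $r$. At each point of $X'$, some component is at least $\min_{i,x}f_i(x)+t\delta$, which exceeds $r$ for large $t$. Hence $\psi_T(0)\ge r$.

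\emph{Lower bound.} Note that $N+1\le q$. Choose $x_0,\dots,x_{N+1}$ with mutual distances at least $s$, and define
\[
f_i(x):=(s-\varrho(x,x_i))^+\quad(1\le i\le N+1),\qquad f_i:=0\quad(i>N+1).
\]
Let $0<\eps<\min\{1,s/2\}$ and take distinct points $a_1,\dots,a_m$ at distance less than $\eps$ from $x_0$. Then $f(x_i)=se_i$ for $1\le i\le N+1$, and $f(a_j)\le\eps c$. For each $w\in\{x_1,\dots,x_{N+1},a_1,\dots,a_m\}$ choose a continuous function $\beta_w:X\to[0,1]$ with $\beta_w(w)=1$, supported within distance $\eps$ of $w$, such that the supports are pairwise disjoint. Set
\[
g_l:=\eps-(1+\eps)\Bigl(\sum_{i=1}^{N+1}\beta_{x_i}+\sum_{j\ne l}\beta_{a_j}\Bigr)\qquad(l=1,\dots,m).
\]
Outside the supports of the $\beta_{x_i}$, at least one $g_l$ equals $\eps$. Thus $p(0)\ge s-\eps$. Moreover, $g_l(x_i)=-1$ for $1\le i\le N+1$ and all $l$, $g_j(a_j)=\eps$, and $g_l(a_j)=-1$ for $l\ne j$.

Suppose that $T=(t_{il})\in\LL_+$ satisfies $\psi_T(0)>\eps(1+s)$. Evaluating at $a_j$, we find a row $i=i(j)$ with
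\[
\eps\,t_{ij}>\eps s+\sum_{l\ne j}t_{il}.
\]
So $t_{ij}>s$, and $t_{ij}$ is strictly larger than all other entries of its row. The rows $i(1),\dots,i(m)$ are therefore distinct. Hence $q\ge m$, and one of these rows has an index $i\le q-m+1=N+1$. This row contains an entry greater than $s$, so $f(x_i)+Tg(x_i)\le0$. This contradicts $\psi_T(0)>0$. We conclude that $\gamma\ge s-\eps(2+s)$, and the first formula follows as $\eps\to0$.

\emph{The vector dual.} The choice $T=0$ gives $\gamma_c\le\diam X$. For the converse, use the above construction with $0$ in place of $N$ and $s=\diam X$. A matrix $T\in\LL_c$ has identical rows. If $\psi_T(0)>\eps(1+s)$, its first row thus contains an entry greater than $s$, and we obtain the same contradiction at $x_1$.
\end{proof}

\begin{example}
Let $X=[0,1]^n$ with the maximum norm, and let $l\ge1$ be an integer with $l^n<N\le(l+1)^n$. The regular grid and the pigeonhole principle show that $s_N(X)=1/l$. For $q\ge m$ we obtain
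\[
\sup_{\mathcal P}\gamma=\frac1{\lfloor(q-m+1)^{1/n}\rfloor},\qquad\sup_{\mathcal P}\gamma_c=1 .
\]
\end{example}

\end{document}
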